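\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eu}{\mathrm e}
\title{From Regular Neighborhoods to Exact Fits:\\ A Short Proof of the Acquisition Theorem for Noisy Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sublinear number of extra readings can make a noisy parity objective easy to maximize exactly. \citet{soltanalian} proved this at every fixed interaction order and logarithmic mean degree, with a reading coefficient that is sharp for local estimators. We give a simpler, self-contained proof of the whole theorem, including the converse at equality and the work bound on every input. Almost all neighborhoods are nearly regular trees, so we can condition on the observed addresses and dispense with branching-process couplings. Polynomial messages reach the threshold by a two-moment induction and are computed without rounding. An edge count for small sets then confines every optimizer to bounded components. The argument also admits reweighting budgets up to a constant multiple of $\log n$.
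\end{abstract}

\section{Introduction}
A noisy record determines its own best fit, yet that fit may be hard to find. The acquisition theorem of \citet{soltanalian} shows that a few more measurements of the same source can remove the difficulty. The record consists of order $n\log n$ noisy products of $k$ unknown signs. After order $n/(\log n)^{1/(k-2)}$ further noisy readings, an assignment agreeing with as many recorded products as possible can be found in nearly linear time. We ask how little is needed to prove this.

Two tasks are involved. The readings touch a vanishing fraction of the signs, so their information must first spread through the record. The resulting estimate must then become an exact maximizer. Knowing the source would not finish the second task: a sign that happens to lie in more corrupted products than correct ones scores better when it is wrong.

The original proof, which is the only earlier one we know, handles the first task by coupling neighborhoods to Poisson branching trees and running sum-product propagation in finite precision. For the second, it counts connected error sets of all sizes under an exponentially tilted law. We avoid all three devices. The mean degree grows, and this makes both degrees and vote counts concentrate. Most signs see a tree with almost constant branching, and most signs win their vote by a margin proportional to the degree. Union bounds and second moments suffice to use these two facts.

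\section{The objective and the readings}\label{sec:model}
There are $kn$ coordinates $v=(i,j)$, in $k$ blocks of size $n$. An address $e\in[n]^k$ is identified with the set of its $k$ coordinates. For a sign assignment $x$, put $T_e(x)=\prod_{v\in e}x_v$. The source $X$ is a uniformly random assignment. The mask $H$ is an independent uniformly random set of $m=\lceil cn\log n\rceil$ addresses, and $d=m/n$ is the mean degree. Each $e\in H$ is an observation with label $Y_e=\eta_eT_e(X)$, where the $\eta_e$ are independent signs of mean $\mu$. The score and the margin at $v$ are
\[
 F(x)=\sum_{e\in H}Y_eT_e(x),\qquad g_v(x)=\sum_{e\in H,\ e\ni v}Y_eT_e(x).
\]
Flipping $x_v$ lowers the score by $2g_v(x)$. Reversing an even number of whole blocks of $x$ gives a \emph{representative} of $x$, with the same products and margins. Two coordinates are neighbors if an observation contains both. Distances and components refer to this graph.

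\paragraph{Readings.}
The coordinates $(i,1)$ are the \emph{centers}, and $G=\prod_iX_{i,1}$ is the center sign. The reference-fiber entry at $v=(i,j)$ is $A_v=X_{i,j}\prod_{l\ne i}X_{l,1}$. A reading at $v$ returns $A_v$ times a fresh sign of mean $\rho$. With $\sigma=G^{k-1}$,
\begin{equation}\label{eq:fiber}
 \prod_{v\in e}A_v=\sigma T_e(X),\qquad\text{so}\qquad \sigma Y_e=\eta_e\prod_{v\in e}A_v .
\end{equation}
Under \emph{independent marks}, each coordinate of block $i$ is read once with probability $p_i$, independently of everything else. Let $Z_v$ be the reading, or zero if $v$ is unread. The variables $A_vZ_v$ have mean $p_i\rho$ and second moment $p_i$. They are independent of one another and of $X,H,\eta$.

\paragraph{Local estimators.}
The depth-$t$ view of $v$ contains the values $Z_u$ within distance $t$ and the observations through coordinates within distance $t-1$, with their addresses. Including observations at the boundary would change the depth by at most one. A depth-$t$ estimator computes each sign $\widehat A_v$ from this view and a shared random seed independent of the instance. Its overlap in block $i$ is $n^{-1}\sum_j\widehat A_{i,j}A_{i,j}$.

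\paragraph{Reweightings.}
A real vector $\xi=(\xi_e)_{e\in H}$ has \emph{budget} $\Gamma$ if $\sum_{e\ni v}|\xi_e|\le\Gamma$ for every $v$. It defines the objective $F_\xi(x)=\sum_e(Y_e+\xi_e)T_e(x)$. A \emph{domain} consists of all assignments that agree with a reference $y$ outside a free set $U$. Its free components are the components of $U$.

\section{How many readings are enough?}\label{sec:theorem}
The same constant governs the exact algorithm and both sides of the local threshold.

\begin{theorem}[Acquisition]\label{thm:main}
Fix $k\ge3$, $c>0$ and known rational $\mu,\rho\in(0,1)$. Set
\[
 L=(\mu^2d)^{1/(k-2)},\qquad B_k=\frac{k(k-2)}{(k-1)^{(k-1)/(k-2)}},\qquad h=1-\sqrt{1-\mu^2},
\]
and fix an integer $K\ge2$ with $chK>1$. There is a constant $\gamma>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For each fixed $\epsilon>0$, some algorithm takes at most $(B_k+\epsilon)n/(\rho^2L)$ readings for all large $n$, and returns an assignment within $O((m+n)\log(n+2))$ word operations on every input. With probability $1-o(1)$ the assignment maximizes $F$. On the same event the algorithm produces a domain whose free components have fewer than $K$ coordinates, and which contains a representative of every maximizer of every $F_\xi$ with budget $\gamma d$. Each such $F_\xi$ can then be maximized in $O(m+n)$ arithmetic operations.
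\item[(b)] Suppose the marks are independent with $p_1=\dots=p_k=p$ and $L\rho^2p\to a>B_k/k$. Then an estimator of depth $O(\log\log d)$, which is not told $G$, has overlap tending to one in probability in every block.
\item[(c)] Suppose the marks are independent with $L\rho^2\sum_ip_i\le B_k$ for all large $n$. Then every estimator of depth at most $d^{1/9}$ has overlap tending to zero in probability in every block, even if it is told the whole mask and the source signs at the centers.
\end{enumerate}
\end{theorem}

Since $d\sim c\log n$, part (a) covers every budget $o(\log n)$ and part (c) covers every depth $O(\log\log n)$. The statement therefore contains Theorem~1 of \citet{soltanalian} and its detailed form in Appendix~A of that paper. Appendices~\ref{app:regular}--\ref{app:algorithm} below give the complete proof.

\paragraph{Why no branching process is needed.}
A degree differs from $d$ by more than $d^{3/4}$ with probability $\exp(-\Omega(\sqrt d))$. A neighborhood of depth $d^{1/9}$ has only $\exp(o(\sqrt d))$ coordinates. Most neighborhoods thus contain no unusual degree at all, and we may fix the mask before looking at any label. Information, scaled by $L$, then follows the recursion
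\[
 z'=a+(1+o(1))z^{k-1},
\]
whose critical parameter is $\max_{z\ge0}(z-z^{k-1})=B_k/k$. At equality the degree error adds only $O(d^{-1/4})$ per round. This is too slow to matter within the allowed depth.

\paragraph{Why posterior means need not be computed.}
Call a random variable $V$ a \emph{vote} if $\E V^2\le\E V$. A product of independent votes is a vote. A sum of independent votes with total mean $s$ has variance at most $s$, so it becomes a vote after division by $1+s$. Our messages multiply across observations, add at coordinates and divide by a precomputed number. Relative to the true sign, every message is a vote, and only its mean has to be tracked. So few rounds are needed that exact rational arithmetic is affordable.

The limiting recursion, the use of Maclaurin's inequality for unequal marks and the local vote for the center sign come from \citet{soltanalian}. That paper also applies the $s/(1+s)$ calculation to a sum of posterior means, to bound the performance of sum-product propagation. Here the calculation defines the estimator. Second-moment reconstruction on trees goes back to \citet{ks} and \citet{ekps}. Polynomial message passing appears in \citet{blm}, and local inference from a few revealed labels in \citet{kms} and \citet{clr}. The information inequality in our converse is known \citep{bcmr,ab}; we include a short proof. The constant $B_k/k$ first arose in noiseless peeling and bootstrap percolation \citep{mw,mn}.

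\section{From a high score to the exact optimum}\label{sec:exact}
Fix a small constant $\theta$, and call $v$ \emph{weak} if $g_v(X)\le3\theta d$. Weak coordinates are polynomially rare. They form bounded components, and each coordinate has boundedly many weak neighbors.

Consider a high-scoring assignment that no single flip improves by much. Its errors form a small set. An error at a coordinate that is not weak must overturn a margin of order $d$, so it shares order $d$ observations with other errors. Few of those observations involve weak coordinates. The errors outside the weak set would therefore form a small, dense set, and a random mask has none. All errors are weak. This applies at once to the result of coordinate ascent and to every reweighted optimum. It remains to free the coordinates with small observed margin and search their components.

The procedure of ascent, thresholding and enumeration is that of \citet{soltanalian}, as are the uniform score estimate and the exponential moment for weak coordinates. The argument that surviving errors would form a dense set is due to \citet{ak}. It is also familiar from planted bisection \citep{co,cocks}, where \citet{mns} use the isolation of vertices with narrow majorities. Our contribution to this step is to combine these ideas at a single cutoff proportional to $d$. Connectivity then has to be counted only for at most $K$ observations.

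\section{Discussion}
Table~\ref{tab:compare} lists the steps that have been replaced. The proof uses no result from the original paper.

\begin{table}[ht]
\centering\small
\caption{The two proofs of the acquisition theorem.}\label{tab:compare}
\smallskip
\begin{tabular}{>{\raggedright\arraybackslash}p{.15\textwidth}>{\raggedright\arraybackslash}p{.40\textwidth}>{\raggedright\arraybackslash}p{.35\textwidth}}
\toprule
Step & \citet{soltanalian} & Here\\
\midrule
Neighborhoods & Poissonization, stopped one- and two-root couplings, de-Poissonization & A count of short cycles and unusual degrees\\[3pt]
Inference & Sum-product messages, with rounding errors tracked through all rounds & Polynomial messages in exact arithmetic\\[3pt]
Exactness & Tilted incidence-tree count up to linear size, a codegree bound, weak sets at several cutoffs & An edge count for small sets and one bounded count at one cutoff\\
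\bottomrule
\end{tabular}
\end{table}

The simplification relies on growing degree. It does not give the finite-degree refinement of the threshold in the original paper, and we have not addressed that paper's separate results on ties, clauses and verification. As there, the converse concerns local estimators with independent marks. It does not bound the number of readings needed by an arbitrary exact algorithm.

\appendix
\section*{Guide to the proofs}
Appendix~\ref{app:regular} describes typical neighborhoods. Appendix~\ref{app:local} proves parts (c) and (b) of Theorem~\ref{thm:main}. Appendix~\ref{app:domain} constructs the domain and uses no readings. Appendix~\ref{app:algorithm} assembles part (a).

\paragraph{Notation and tools.}
Throughout, $n$ is sufficiently large and constants may depend on the fixed parameters. Put
\[
 r=k-1,\quad \beta=r^{-1/(r-1)},\quad \omega=d^{-1/4},\quad R=\lfloor d^{1/9}\rfloor,\quad b=\lfloor(1-\omega)d\rfloor-1,
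\]
and $\Delta=\lceil8c+2\rceil\lceil\log_2n\rceil$. Then $\mu^2d=L^{r-1}$, $r\beta^{r-1}=1$ and $B_k/k=\beta-\beta^r=\max_{z\ge0}(z-z^r)$.

We use the following textbook inequalities. A sum of $m$ independent signs differs from its mean by more than $t$ with probability at most $2\eu^{-t^2/(2m)}$ (Hoeffding). A binomial variable $N$ of mean $\nu$ satisfies the Chernoff bounds
\begin{equation}\label{eq:chernoff}
 \Pr(|N-\nu|>\delta\nu)\le2\eu^{-\delta^2\nu/3}\quad(0<\delta\le1),\qquad
 \Pr(N\ge t)\le(\eu\nu/t)^t\quad(t>0).
\end{equation}
Nonnegative numbers $z_1,\dots,z_k$ with average $\bar z$ satisfy $k^{-1}\sum_i\prod_{j\ne i}z_j\le\bar z^{\,r}$ (Maclaurin).

In Lemmas~\ref{lem:regular} and~\ref{lem:record} we draw the $m$ addresses independently, each with its own error. They are distinct with probability $1-O(m^2/n^k)=1-o(1)$, and given distinctness they form a uniform mask. Both lemmas therefore hold in the model of Section~\ref{sec:model}. An independent address contains a given coordinate with probability $1/n$, and two given coordinates with probability at most $1/n^2$.

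\section{Most neighborhoods are nearly regular trees}\label{app:regular}
Regard a view as a bipartite graph of coordinates and observations. Call $v$ \emph{regular} if its depth-$R$ view is a tree, contains no center, and contains only coordinates whose degree in $H$ is within $\omega d$ of $d$. In this tree every coordinate of depth less than $R$ has between $b$ and $(1+\omega)d$ child observations. Each of these has one child coordinate in every other block.

\begin{lemma}\label{lem:regular}
With probability $1-o(1)$, all degrees are at most $\Delta$ and all but $o(n)$ coordinates are regular.
\end{lemma}
\begin{proof}
Degrees are binomial with mean $d$. Since $\Delta\ge\eu^2d$, \eqref{eq:chernoff} shows that some degree exceeds $\Delta$ with probability at most $kn\eu^{-\Delta}=o(1)$.

The expected number of cycles with $\ell\ge2$ coordinates and $\ell$ observations is at most $(kn)^\ell m^\ell n^{-2\ell}=(kd)^\ell$. Call a coordinate defective if it is a center, lies on such a cycle with $\ell\le2R$, or has degree farther than $\omega d$ from $d$. The expected number of defective coordinates is at most
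\[
 k+\sum_{\ell\le2R}\ell(kd)^\ell+2kn\eu^{-\sqrt d/3}=O\bigl(n\eu^{-\sqrt d/3}\bigr),
\]
because the sum is $n^{o(1)}$. By Markov's inequality there are at most $n\eu^{-\sqrt d/4}$ of them with probability $1-o(1)$. A coordinate that is not regular is within distance $R$ of a defective one. Under the degree bound, a ball of radius $R$ has at most $(k\Delta)^R=\eu^{o(\sqrt d)}$ coordinates.
\end{proof}

\section{The local threshold}\label{app:local}
In this appendix we condition on a mask with the properties in Lemma~\ref{lem:regular}.

\subsection{At or below the threshold}
The \emph{energy} of data $O$ for a fair sign $S$ is $\E[\E[S\mid O]^2]$. The next lemma is a special case of Lemma~A.7 of \citet{ab}.

\begin{lemma}\label{lem:energy}
Let finite-valued $O_1,O_2$ be independent given a fair sign $S$, and put $P_j=\E[S\mid O_j]$. If $|P_2|<1$ and $P_2$ has a symmetric law, the energy of $(O_1,O_2)$ is at most $\E P_1^2+\E P_2^2$.
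\end{lemma}
\begin{proof}
Bayes' rule gives $\Pr(O_j=o\mid S)=\Pr(O_j=o)(1+SP_j(o))$. Hence $(O_1,O_2)$ has density $1+P_1P_2$ with respect to the product of its marginals, and the posterior mean is $(P_1+P_2)/(1+P_1P_2)$. The energy is the expectation, under that product law, of
\[
 \frac{(P_1+P_2)^2}{1+P_1P_2}=P_1^2+P_2^2+(2-P_1^2-P_2^2)\frac{P_1P_2}{1+P_1P_2}
 \le P_1^2+P_2^2+(2-P_1^2-P_2^2)P_1P_2 .
\]
The last term is odd in $P_2$, so its expectation is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Condition also on the seed and on the source signs at the centers. Then $\sigma$ is fixed and the noncenter $A_u$ are independent fair signs. Fix a regular root $v$. For $u$ in its tree, let $O_u$ be the data in the subtree rooted at $u$, and let $I_u$ be their energy for $A_u$.

Let $f$ be a child observation of $u$. Since $A_u$ is fair, \eqref{eq:fiber} shows that $Y_f$ is fair and independent of $\eta_f$ and all variables below $f$. Also $A_u=\sigma Y_f\eta_f\prod_{w\in f\setminus u}A_w$. Given $Y_f$ and the data below $f$, the posterior mean of $A_u$ is therefore
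\[
 \sigma\mu Y_f\prod_{w\in f\setminus u}\E[A_w\mid O_w].
\]
It has a symmetric law, absolute value at most $\mu$, and second moment $\mu^2\prod_wI_w$. If $u$ is in block $i$, the value $Z_u$ has energy $p_i\rho^2$. These pieces of data are independent given $A_u$. Adding one child observation at a time in Lemma~\ref{lem:energy} gives
\[
 I_u\le p_i\rho^2+\mu^2\sum_f\prod_{w\in f\setminus u}I_w .
\]
Thus $LI_u\le z_{i,t}$ for $u$ in block $i$ at depth $R-t$, where
\[
 z_{i,0}=L\rho^2p_i,\qquad z_{i,t+1}=L\rho^2p_i+(1+\omega)\prod_{j\ne i}z_{j,t}.
\]

We claim that the averages over $i$ satisfy $\bar z_t\le\beta+2t\omega$ for $t\le R$. The hypothesis gives $\bar z_0\le\beta-\beta^r$. Assume the claim at $t<R$ and put $\delta=2t\omega$. Then $\delta^2\le4d^{-5/18}=o(\omega)$ and $\beta+\delta\le1$. Maclaurin's inequality and Taylor's formula at $\beta$ give
\[
 \bar z_{t+1}\le\beta-\beta^r+(1+\omega)(\beta+\delta)^r\le\beta+\delta+r^2\delta^2+\omega\le\beta+\delta+2\omega,
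\]
as claimed. Hence $\bar z_R\le1$, and Cauchy--Schwarz yields $|\E\widehat A_vA_v|\le\sqrt{I_v}\le\sqrt{k/L}$.

All but $o(n)$ roots are regular, so each block overlap has mean $o(1)$. Products $\widehat A_vA_v$ at distance greater than $2R$ depend on disjoint sets of independent variables. The variance of the overlap is therefore at most $(k\Delta)^{2R}/n=o(1)$.
\end{proof}

\subsection{Above the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose first that $\sigma$ is known. Define
\[
 q_0=0,\qquad s_t=p\rho^2+b\mu^2q_t^r,\qquad q_{t+1}=\frac{s_t}{1+s_t},\qquad \tau=2\lceil\log_2\log_2d\rceil .
\]
Let $e$ be an observation through $u$, or the symbol $\varnothing$. Let $C(u,e)$ consist of the lexicographically first $b$ observations through $u$ other than $e$, or all of them if there are fewer. Start from $M^0=0$ and put
\begin{equation}\label{eq:message}
 M^{t+1}_{u\to e}=\frac1{1+s_t}\Bigl(\rho Z_u+\sigma\mu\sum_{f\in C(u,e)}Y_f\prod_{w\in f\setminus u}M^t_{w\to f}\Bigr).
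\end{equation}
The estimate $\widehat A_v$ is the sign of $M^\tau_{v\to\varnothing}$, with value $+1$ at zero.

\paragraph{Two moments.}
Fix a regular root $v$. For $u$ at depth $\tau-t$, with parent observation $e$ ($\varnothing$ at the root), put $V_u=A_uM^t_{u\to e}$. We claim that
\begin{equation}\label{eq:vote}
 \E V_u^2\le\E V_u=q_t .
\end{equation}
This is clear for $t=0$. For $u$ at depth $\tau-t-1$, \eqref{eq:fiber} gives
\[
 (1+s_t)V_u=\rho A_uZ_u+\sum_{f\in C(u,e)}\mu\eta_f\prod_{w\in f\setminus u}V_w .
\]
Each $V_w$ depends only on the marks and errors in its own subtree, so all factors and summands are independent. The first summand has mean and second moment $p\rho^2$. Each of the other $b$ has mean $\mu^2q_t^r$ and second moment at most $\mu^2q_t^r$. The sum has mean $s_t$ and second moment at most $s_t+s_t^2$. Dividing by $1+s_t$ proves \eqref{eq:vote} at $t+1$. In particular,
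\[
 \Pr(\widehat A_v\ne A_v)\le\E(1-V_v)^2\le1-q_\tau .
\]

\paragraph{Growth of the mean.}
The sequence $q_t$ is nondecreasing, because it iterates an increasing map from zero. The numbers $z_t=Ls_t$ satisfy
\[
 z_0=L\rho^2p,\qquad z_{t+1}=L\rho^2p+\frac bd\Bigl(\frac{z_t}{1+z_t/L}\Bigr)^r .
\]
For each fixed $t$ they converge, as $n\to\infty$, to the iterates of $z\mapsto a+z^r$ started at $a$. Those iterates gain at least $a-B_k/k>0$ per step. Hence $z_{t_0}\ge2^{k+1}$ for some fixed $t_0$ and all large $n$. From then on, $z_{t+1}\ge z_t^2/2^k$ as long as $z_t\le L$, so $z_t/2^k$ is at least squared at each step. Thus $s_t>1$ for some $t\le t_0+\lceil\log_2\log_2L\rceil\le\tau-2$. It follows that $q_{t+1}\ge1/2$ and $s_{t+1}\ge b\mu^22^{-r}$, and therefore $1-q_\tau=O(1/d)$.

\paragraph{An unknown center sign.}
A regular root can estimate $\sigma$ itself. By a fixed rule it chooses $b^4$ coordinates at depth four and one child observation $f$ of each, and takes the sign of $\sum_fY_f\prod_{u\in f}Z_u$. (A root for which this choice is impossible guesses $+1$.) The chosen observations are disjoint. By \eqref{eq:fiber}, the terms multiplied by $\sigma$ are independent, with mean $\mu(p\rho)^k$ and second moment $p^k$. Chebyshev's inequality bounds the error probability by
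\[
 (b^4p^k\mu^2\rho^{2k})^{-1}=O\bigl(d^{k/(k-2)-4}\bigr)=O(1/d).
\]
The root uses its estimate in place of $\sigma$ throughout its own evaluation of \eqref{eq:message}. By a union bound it still errs with probability $O(1/d)$. Whether $\sigma$ is supplied or estimated, the expected fraction of wrong signs is $o(1)$. Markov's inequality completes the proof.
\end{proof}

\section{One domain for all reweightings}\label{app:domain}
Let $\lambda=\operatorname{artanh}\mu$, so that $\E\eu^{-\lambda\eta_e}=1-h$. Since $chK>1$, we can fix a rational $\theta\in(0,1)$ with $cK(h-3\lambda\theta)>1$. Put
\[
 \zeta=\frac{\theta}{kK},\qquad \gamma=\frac{\mu\zeta}{6k},\qquad W=\{v:g_v(X)\le3\theta d\}.
\]
For an assignment $x$, write $\bar x_i=n^{-1}\sum_jx_{i,j}X_{i,j}$.

\begin{lemma}\label{lem:record}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(i)] Every assignment satisfies $|F(x)/m-\mu\prod_i\bar x_i|\le\gamma$.
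\item[(ii)] For every set $S$ of at most $\zeta n/3$ coordinates, at most $\zeta d|S|$ observations contain two or more members of $S$.
\item[(iii)] Every component of $W$ has fewer than $K$ members, and every coordinate has fewer than $K$ neighbors in $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given $X$, the score $F(x)$ is a sum of $m$ independent signs of mean $\mu\prod_i\bar x_i$. Hoeffding's inequality bounds the failure probability by $2^{kn+1}\eu^{-\gamma^2m/2}=o(1)$.

(ii) For $|S|=s\ge1$, the count is binomial with mean at most $ds^2/n$. By \eqref{eq:chernoff}, some set of size $s\le\zeta n/3$ fails with probability at most
\[
 \Bigl(\frac{\eu kn}{s}\Bigr)^s\Bigl(\frac{\eu s}{\zeta n}\Bigr)^{\zeta ds}
 \le\Bigl[\frac{\eu^2k}{\zeta}\Bigl(\frac{\eu}{3}\Bigr)^{\zeta d-1}\Bigr]^s .
\]
The bracket tends to zero, so the sum over $s$ does too.

(iii) If either assertion fails, there is a sequence of $\ell\le K$ distinct observations, each after the first meeting an earlier one, whose union contains $K$ members of $W$. For the first assertion, use a spanning tree on $K$ connected members of $W$. For the second, use observations through the common neighbor.

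Before imposing membership in $W$, the expected number of such sequences is at most $\sum_{\ell\le K}m^\ell(kK/n)^{\ell-1}=n^{1+o(1)}$. Condition on the observations in one sequence, and choose a $K$-set $S$ in their union, in at most $2^{kK}$ ways. If $S\subseteq W$, the sum of $|e\cap S|\eta_e$ over the other $m-\ell$ observations is at most $3\theta dK+kK$. Each of these independently meets $S$ once with probability $K/n+O(n^{-2})$, and more than once with probability $O(n^{-2})$. The exponential Markov inequality gives conditional probability at most
\[
 \eu^{\lambda(3\theta dK+kK)}\bigl(1-hK/n+O(n^{-2})\bigr)^{m-\ell}=O\bigl(n^{-cK(h-3\lambda\theta)}\bigr).
\]
By the choice of $\theta$, the total is $o(1)$.
\end{proof}

The rest of the argument is deterministic. Call $x$ a \emph{candidate} if
\[
 F(x)\ge(\mu-3\gamma)m\qquad\text{and}\qquad g_v(x)\ge-\theta d\quad\text{for every }v .
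\]

\begin{proposition}\label{prop:domain}
Assume (i)--(iii). Let $y$ be any candidate and put $U=\{v:g_v(y)\le2\theta d\}$. Then every component of $U$ has fewer than $K$ members. Every maximizer of every $F_\xi$ with budget $\gamma d$ has a representative equal to $y$ outside $U$.
\end{proposition}
\begin{proof}
Every such maximizer $x$ is a candidate. Indeed, summing the budget over one block gives $\sum_e|\xi_e|\le\gamma m$, so $F(x)\ge F(X)-2\gamma m\ge(\mu-3\gamma)m$ by (i). No single flip improves $F_\xi$ at $x$, so $g_v(x)\ge-\gamma d\ge-\theta d$.

Let $N_v(S)$ count the observations through $v$ that meet $S\setminus\{v\}$. The product $x_vT_e(x)$ does not depend on $x_v$ when $v\in e$. Hence
\begin{equation}\label{eq:compare}
 |x_vg_v(x)-x'_vg_v(x')|\le2N_v(S)\qquad\text{whenever $x=x'$ outside $S$.}
\end{equation}
By (iii), the set consisting of $v$ and its neighbors in $W$ has at most $K$ members. Applying (ii) to this set gives
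\begin{equation}\label{eq:few}
 N_v(W)\le\zeta dK\le\theta d/2\qquad\text{for every }v .
\end{equation}

\paragraph{Every candidate has a representative equal to $X$ outside $W$.}
By (i), a candidate $x$ has $\prod_i\bar x_i\ge1-4\gamma/\mu>0$. An even number of the $\bar x_i$ are negative. Reverse those blocks, so that $\bar x_i\ge1-4\gamma/\mu$ for all $i$. The error set $S=\{v:x_v\ne X_v\}$ then has at most $2k\gamma n/\mu=\zeta n/3$ members. Put $S_0=S\setminus W$. For $v\in S_0$, \eqref{eq:compare} gives
\[
 2N_v(S)\ge g_v(X)+g_v(x)>2\theta d,
\]
and so $N_v(S_0)>\theta d/2$ by \eqref{eq:few}. But (ii) gives
\[
 \sum_{v\in S_0}N_v(S_0)\le k\zeta d|S_0|\le\theta d|S_0|/2 .
\]
Therefore $S_0$ is empty.

\paragraph{The observed margins locate all disagreements.}
Choose these representatives for $y$ and for a maximizer $x$. This does not change $U$. Apply \eqref{eq:compare} with $S=W$, together with \eqref{eq:few}. If $v\notin W$, then $g_v(y)\ge g_v(X)-\theta d>2\theta d$. Thus $U\subseteq W$, and (iii) bounds its components. If $x_v\ne y_v$, then $g_v(y)\le\theta d-g_v(x)\le2\theta d$, so $v\in U$. Finally, apply to both assignments the block reversal that restores the original $y$.
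\end{proof}

\section{The algorithm and its cost}\label{app:algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix a rational $a$ with $B_k<ka<B_k+\epsilon$. Let $p$ be $a/(\rho^2L)$ rounded down to a multiple of $2^{-\lceil\log_2n\rceil}$. Bisection finds $p$ and $b$ exactly, since $d$ and $L^{k-2}$ are rational. To \emph{stop} means to return the all-positive assignment. The algorithm stops at once for the finitely many small $n$, and otherwise proceeds as follows.
\begin{enumerate}
\item Mark every coordinate independently with probability $p$. Stop if there are more than $knp+n^{2/3}$ marks or some degree exceeds $\Delta$. Otherwise read the marked coordinates.
\item Run \eqref{eq:message} with each trial value $\sigma'=\pm1$ in place of $\sigma$, and multiply the first block of the resulting estimate by $\sigma'$. Keep the assignment with the larger score.
\item Flip coordinates of negative margin, one at a time, until none remains. Call the result $y$.
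\item Form $U=\{v:g_v(y)\le2\theta d\}$. Stop if a component of $U$ has $K$ or more members. Otherwise maximize $F$ over the assignments equal to $y$ outside $U$.
\end{enumerate}

\paragraph{Readings and correctness.}
The cap $knp+n^{2/3}$ is below $(B_k+\epsilon)n/(\rho^2L)$ for large $n$. By Chebyshev's inequality and Lemma~\ref{lem:regular}, Step~1 stops with probability $o(1)$, so we may analyze the uncapped marks. By \eqref{eq:fiber}, multiplying the first block of $A$ by $\sigma$ gives a representative of $X$. The proof of part (b) shows that the trial $\sigma'=\sigma$ produces an assignment $x$ with $\prod_i\bar x_i\to1$ in probability. By Lemma~\ref{lem:record}(i), the score after Step~2 is at least $(\mu-3\gamma)m$ with probability $1-o(1)$. Step~3 only raises the score, so $y$ is a candidate. Proposition~\ref{prop:domain} gives the required domain. Taking $\xi=0$ shows that Step~4 returns a global maximizer.

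\paragraph{Work on every input.}
Words have $\Theta(\log(n+2))$ bits. Step~1 costs $O(m+n\log n)$, including its random bits.

A round of \eqref{eq:message} takes $O(m+n)$ arithmetic operations. At each coordinate, sum the terms of its first $b+1$ observations once, or of all its observations if there are fewer. Each outgoing message omits at most one of these terms. Store the messages of a round over a common denominator. The next denominator is its $r$th power times the numerator of $1+s_t$ and the denominators of $\mu,\rho$. If $\ell_t$ bounds the bit lengths of all integers used in round $t$, including those of $q_t$, then $\ell_{t+1}=O(\ell_t+\log n)$. After $\tau=O(\log\log d)$ rounds, each integer occupies $2^{O(\tau)}=(\log\log n)^{O(1)}$ words. Schoolbook arithmetic therefore performs Step~2 exactly in $(m+n)(\log\log n)^{O(1)}$ word operations, after sorting the incidence lists in $O(m\log n)$.

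Each flip in Step~3 gains at least two, and $|F|\le m$, so there are at most $m$ flips. Updating the margins and a list of the negative ones costs $O(\Delta)=O(\log n)$ per flip.

In Step~4, an observation meets at most one component of $U$. The restricted score is thus a constant plus one function of each component. Enumerating the components separately costs $O(2^K(m+n))$. The same enumeration maximizes any supplied $F_\xi$ over the domain in $O(m+n)$ arithmetic operations.
\end{proof}

\end{document}
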